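# A short proof of the secrecy capacity formulas for compound quantum wiretap channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the multi-letter formulas of Boche, Cai, Cai and Deppe for the secrecy capacity of a finite-dimensional compound classical-quantum wiretap channel, with and without channel state information at the sender. One lower bound on the entropy of an average of independent random states yields both reliability and strong secrecy, and one random code serves both cases. The direct part uses only textbook matrix inequalities. The formulas for infinite sets of channel states and for a classical legal receiver follow as corollaries.

## I. Introduction

A compound wiretap channel is a family of channel pairs $(W_t,V_t)_{t\in\theta}$ with a common input. The legal receiver observes the output of $W_t$ and the wiretapper that of $V_t$. The state $t$ stays fixed during a transmission, and a code must be reliable and secret for every $t$. The receiver is never told $t$. If the sender is told, we speak of channel state information (CSI).

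Wiretap channels were introduced by Wyner [27], and their classical compound version was studied in [18, 4]. The secrecy capacity of a single quantum wiretap channel was found in [8, 12]. Boche, Cai, Cai and Deppe [6, Theorem 2] determined it for compound quantum channels, with and without CSI. Their proof combines typical projectors, gentle measurement, an operator Chernoff bound and Fannes' inequality with coding theorems for compound channels and for single wiretap channels. With CSI, a preliminary code announces $t$ to the receiver.

Other constructions of private codes for unknown channels appear in [11, 7, 19] and, with shared randomness, in [25]. The two halves of the wiretap problem have also been simplified separately. Short analyses of decoding are due to Cheng [9] and to Beigi and Tomamichel [1], and Mosonyi [20] treats compound channels through Rényi divergences. For secrecy, the work closest to ours is that of Hayashi [16] and of Cheng, Gao, Hirche, Huang and Liu [10]. Wilde [26] recently obtained private codes for a known channel from binary hypothesis testing.

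Our proof treats the two halves together. Let $\bar\rho$ be the average of $M$ independent copies of a random state $\rho$. Its expected entropy has two familiar upper bounds,
$$\log M+\mathbb E S(\rho)\qquad\text{and}\qquad S(\mathbb E\rho).$$
If the first is nearly attained, the $M$ states can be told apart. If the second is nearly attained, their average reveals almost nothing about which states were drawn. A single computation bounds both gaps. We apply it once to the receiver and once to the wiretapper.

This proves both formulas of [6, Theorem 2], with vanishing maximal error and vanishing unnormalized Holevo leakage. It also gives [6, Corollary 1] and, in multi-letter form, [6, Theorem 1]. We do not treat the application to entanglement generation in [6].

Section II fixes the definitions and lists the facts we quote. Section III proves the entropy bound. Section IV proves the capacity formulas, first for finite and then for arbitrary $\theta$. Section V specializes them to a classical legal receiver. Section VI compares the proof with earlier ones and credits its ingredients.

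## II. Preliminaries

All Hilbert spaces are finite-dimensional, and logarithms are natural. We write $\mathcal S(H)$ for the states on $H$, and
$$S(\rho)=-\operatorname{tr}\rho\log\rho,\qquad D(\rho\|\tau)=\operatorname{tr}\rho(\log\rho-\log\tau).$$
Negative powers are taken on the support. Throughout, $f(x)=x\log x$ with $f(0)=0$.

Random operators take finitely many values. The Holevo quantity of a random input state $X$ at the output of a channel $N$ is
$$\chi(X;N)=S(N(\mathbb EX))-\mathbb E S(N(X)).$$
Since relative entropy is nonnegative, every state $\tau$ satisfies
$$\mathbb E D(N(X)\|\tau)=\chi(X;N)+D(N(\mathbb EX)\|\tau)\ge\chi(X;N).\tag{1}$$

For $t\in\theta$, let $W_t:\mathcal S(H')\to\mathcal S(H'')$ and $V_t:\mathcal S(H')\to\mathcal S(H)$ be quantum channels. For $n$ channel uses, the sender may prepare the states in a nonempty convex set $\mathcal I_n\subset\mathcal S(H'^{\otimes n})$. We assume that tensor products of states from $\mathcal I_m$ and $\mathcal I_n$ lie in $\mathcal I_{m+n}$. This covers both input models of [6]:

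- $\mathcal I_n$ consists of all states;
- $\mathcal I_n$ consists of the mixtures of products $\rho_{x_1}\otimes\dots\otimes\rho_{x_n}$ from a fixed finite set of signal states.

An $(n,J)$ **code with CSI** consists of states $w_t(j)\in\mathcal I_n$, for $t\in\theta$ and $1\le j\le J$, and a POVM $(D_j)_{j=1}^J$ on $H''^{\otimes n}$ that does not depend on $t$. In a **code without CSI**, $w_t(j)$ does not depend on $t$ either. Put
$$e_{t,j}=\operatorname{tr}\big[W_t^{\otimes n}(w_t(j))(I-D_j)\big].$$
The **maximal error** is $\sup_t\max_j e_{t,j}$, and the **average error** is $\sup_t\frac1J\sum_j e_{t,j}$. The **leakage** is $\sup_t\chi(w_t(\mathbf j);V_t^{\otimes n})$, where $\mathbf j$ is a uniformly distributed message.

A rate $R\ge0$ is achievable if, for all $\varepsilon,\delta>0$ and all large $n$, some $(n,J)$ code has $\frac1n\log J\ge R-\delta$ and has error and leakage at most $\varepsilon$. The secrecy capacities $C_{CSI}$ and $C_S$ are the suprema of the achievable rates with and without CSI.

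We quote three matrix facts [2, Chapters IV and V].

**(F1)** On positive definite matrices, $\log$ is operator concave, and $x^{-u}$ is operator decreasing for $0<u\le1$. On positive semidefinite matrices, $f$ is operator convex.

**(F2)** Cauchy–Schwarz: for random matrices with $A\ge0$ and $Y_1,Y_2$ Hermitian,
$$|\mathbb E\operatorname{tr}AY_1Y_2|^2\le\mathbb E\operatorname{tr}AY_1^2\cdot\mathbb E\operatorname{tr}AY_2^2 .$$

**(F3)** Hölder: for states $\rho,\tau$ and $0<u<1$,
$$\operatorname{tr}\rho\tau^u\le\big(\operatorname{tr}\rho^{1/(1-u)}\big)^{1-u}.$$

For the converse we use Fano's inequality and Holevo's bound [21]. Together they say that $J$ equiprobable states which can be identified with average error at most $\varepsilon$ have Holevo quantity at least $(1-\varepsilon)\log J-\log2$.

## III. Entropy of Random Mixtures

In this section we prove the entropy bound and show how it produces a decoder. The first lemma reduces the entropy bound to a statement about numbers.

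**Lemma 1.** *Let $A=\sum_a aP_a$ and $B=\sum_b bQ_b$ be the spectral decompositions of positive semidefinite matrices, zero eigenvalues included. Then*
$$\operatorname{tr}f(A+B)\le\Phi(A,B):=\sum_{a,b}f(a+b)\operatorname{tr}P_aQ_b .$$

*Proof.* Give the space of matrices the Hilbert–Schmidt inner product. The map $K:Y\mapsto AY+YB$ acts as multiplication by $a+b$ on the range of the orthogonal projection $Y\mapsto P_aYQ_b$. Hence $K\ge0$ and $\Phi(A,B)=\langle I,f(K)I\rangle$. Since $K$ is linear in $(A,B)$ and $f$ is operator convex, $\Phi$ is jointly convex. By its definition it is also symmetric. Therefore
$$\Phi(A,B)=\tfrac12\Phi(A,B)+\tfrac12\Phi(B,A)\ge\Phi\big(\tfrac{A+B}2,\tfrac{A+B}2\big)=\operatorname{tr}f(A+B).\qquad\blacksquare$$

**Lemma 2 (Entropy bound).** *Let $\bar\rho$ be the average of $M$ independent copies $\rho_1,\dots,\rho_M$ of a random state $\rho$, and let $\sigma=\mathbb E\rho$. For $0<s\le\frac12$,*
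$$\log M+\mathbb ES(\rho)-\mathbb ES(\bar\rho)\le\tfrac2s\,M^{s}\,\mathbb E\operatorname{tr}\rho^{1-s}\sigma^{s},\tag{2}$$
$$S(\sigma)-\mathbb ES(\bar\rho)\le\tfrac2s\,M^{-s}\,\mathbb E\operatorname{tr}\rho^{1+s}\sigma^{-s}.\tag{3}$$

*Proof.* Restrict to the support of $\sigma$, and write $\rho=\sum aP_a$ and $\sigma=\sum bQ_b$. For fixed $A\ge0$, the increment
$$\operatorname{tr}f(A+B)-\operatorname{tr}f(B)=\int_0^1\operatorname{tr}A\big(I+\log(xA+B)\big)\,dx\tag{4}$$
is concave in $B>0$ by (F1). By continuity, the left side is concave in $B\ge0$.

Add the states one at a time. When $\rho_{k+1}$ is added, Jensen's inequality lets us replace $\rho_1+\dots+\rho_k$ by its mean $k\sigma$. Applying Lemma 1 afterwards, we get
$$
\begin{aligned}
\log M-\mathbb ES(\bar\rho)&=\frac1M\,\mathbb E\operatorname{tr}f(\rho_1+\dots+\rho_M)\\
&\le\frac1M\sum_{k=0}^{M-1}\mathbb E\big[\operatorname{tr}f(\rho+k\sigma)-\operatorname{tr}f(k\sigma)\big]\\
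&\le\mathbb E\sum_{a>0,\,b}\operatorname{tr}(P_aQ_b)\,\frac1M\sum_{k=0}^{M-1}\big[f(a+kb)-f(kb)\big]\\
&\le\mathbb E\sum_{a>0,\,b}a\operatorname{tr}(P_aQ_b)\,\psi(a,Mb),
\end{aligned}\tag{5}
$$
where
$$\psi(u,v)=\int_0^1\!\!\int_0^1\big(1+\log(xu+yv)\big)\,dx\,dy .$$
The last step of (5) uses (4) for numbers, and bounds the left Riemann sum of an increasing function, at the points $y=k/M$, by its integral.

We have $\int_0^1(1+\log x)\,dx=0$. Also $\log(1+z)\le z^s/s$ for $z\ge 0$, because $(1+z)^s\le1+z^s$. Thus, for $u,v>0$,
$$\psi(u,v)-\log u=\int_0^1\!\!\int_0^1\log\Big(1+\frac{yv}{xu}\Big)dx\,dy\le\frac{(v/u)^s}{s(1-s^2)}\le\frac2s\Big(\frac vu\Big)^s .$$
Inserting this in (5) with $(u,v)=(a,Mb)$ gives (2). Since $\psi$ is symmetric, we may also insert it with $(u,v)=(Mb,a)$. This gives (3), because $\mathbb E\operatorname{tr}\rho\log\sigma=-S(\sigma)$. $\blacksquare$

The next lemma is the known fact that the optimal error probability is at most the conditional entropy. We prove it with the measurement of [1].

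**Lemma 3.** *For states $\beta_1,\dots,\beta_J$ with average $\bar\beta$, there is a POVM $(D_j)$ such that*
$$\frac1J\sum_j\operatorname{tr}\beta_j(I-D_j)\le\log J+\frac1J\sum_jS(\beta_j)-S(\bar\beta).$$

*Proof.* Restrict to the support of $\Gamma=J\bar\beta$; its complement can be assigned to any outcome. The derivative of $\log$ at $\Gamma$ is the positive linear map
$$\Lambda(Y)=\int_0^\infty(\Gamma+\lambda I)^{-1}Y(\Gamma+\lambda I)^{-1}d\lambda ,$$
and $\Lambda(\Gamma)=I$. So $D_j=\Lambda(\beta_j)$ defines a POVM. By concavity, the logarithm lies below its tangent:
$$\log Y\le\log\Gamma+\Lambda(Y)-I\qquad(Y>0).$$
Put $Y=\beta_j+\eta I$, take the trace against $\beta_j$, and let $\eta\downarrow0$. This gives $\operatorname{tr}\beta_j(I-D_j)\le S(\beta_j)+\operatorname{tr}\beta_j\log\Gamma$. Now average over $j$. $\blacksquare$

## IV. Compound Classical-Quantum Wiretap Channel

In this section we prove the capacity formulas. With $X$ ranging over the random states with values in $\mathcal I_n$, define
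$$G_n=\inf_{t\in\theta}\,\sup_X\Big(\chi(X;W_t^{\otimes n})-\chi(X;V_t^{\otimes n})\Big),$$
$$F_n=\sup_X\Big(\inf_{t\in\theta}\chi(X;W_t^{\otimes n})-\sup_{t\in\theta}\chi(X;V_t^{\otimes n})\Big).$$

**Theorem 1** ([6, Theorem 2]). *Let $\theta$ be finite. For the finite-dimensional channels and the input sets of Section II, under either the maximal or the average error criterion,*
$$C_{CSI}=\lim_{n\to\infty}\frac{G_n}n,\qquad C_S=\lim_{n\to\infty}\frac{F_n}n .\tag{6}$$
*Both limits exist and equal the corresponding suprema over $n$.*

Both lower bounds come from the following code.

**Proposition 1.** *Let $|\theta|=T<\infty$, and let both output dimensions be at most $d$. Let $R\ge0$, $0<\delta\le1$ and $s=\delta/(24d)$. Suppose that for every $t$ there are a random state $X_t$ with values in $\mathcal I_1$ and a number $r_t$ such that*
$$\chi(X_t;V_t)+\delta\le r_t\le\chi(X_t;W_t)-R-\delta.\tag{7}$$
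*Then for every $n$ there is an $(n,\lceil e^{nR}\rceil)$ code with CSI whose maximal error and leakage are at most*
$$\varepsilon_n=\frac{12T^2}{s}\,e^{-ns\delta/2}.$$
*If $X_t$ and $r_t$ do not depend on $t$, the code needs no CSI.*

*Proof.* We first record a scalar estimate. Let $A$ be the tensor product of $n$ independent copies of a random, possibly constant, state $\rho$ of dimension at most $d$. For $u\ge-\frac12$,
$$\mathbb E\operatorname{tr}A^{1+u}\le\big(1-u\,\mathbb ES(\rho)+2du^2\big)^n\le e^{n(-u\,\mathbb ES(\rho)+2du^2)}.\tag{8}$$
This is Taylor's formula at $u=0$, since the second derivative of $\lambda^{1+u}$ is at most $\lambda^{1/2}\log^2\lambda<4$ for $0<\lambda\le1$.

*1) The random code*

Put $J=2\lceil e^{nR}\rceil$ and $L_t=\lceil e^{nr_t}\rceil$. For $j\le J$ and $l\le L_t$, let $X_{t,j,l}$ be a tensor product of $n$ independent copies of $X_t$. Draw all these words independently, except that if $X_t$ and $r_t$ do not depend on $t$, we use the same words for every $t$. Encode $j$ by
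$$w_t(j)=\frac1{L_t}\sum_{l=1}^{L_t}X_{t,j,l}\in\mathcal I_n .$$
Decode with the POVM of Lemma 3 for the states
$$\beta_j=\frac1T\sum_{t\in\theta}W_t^{\otimes n}(w_t(j)).$$
These $J$ states are independent and identically distributed, and the decoder does not depend on $t$.

*2) Secrecy*

Fix $t$ and $j$. The wiretapper's state $\zeta_{t,j}=V_t^{\otimes n}(w_t(j))$ is the average of $L_t$ independent copies of $A=V_t^{\otimes n}(X_{t,j,1})$, whose mean is $\tau_t=V_t(\mathbb EX_t)^{\otimes n}$. Apply (3), then (F2) with $Y_1=A^s$ and $Y_2=\tau_t^{-s}$, and then (8) and (7):
$$
\begin{aligned}
\mathbb ED(\zeta_{t,j}\|\tau_t)&=S(\tau_t)-\mathbb ES(\zeta_{t,j})\\
&\le\tfrac2sL_t^{-s}\big(\mathbb E\operatorname{tr}A^{1+2s}\cdot\operatorname{tr}\tau_t^{1-2s}\big)^{1/2}\\
&\le\tfrac2s\,e^{ns(\chi(X_t;V_t)-r_t+8ds)}\le\tfrac2s\,e^{-ns\delta/2}.
\end{aligned}\tag{9}
$$

*3) Reliability*

Write $\beta=\beta_1$ and $\sigma=\mathbb E\beta$. Then $\beta=\sum_{t,l}A_{t,l}/(TL_t)$ is a convex combination of the states $A_{t,l}=W_t^{\otimes n}(X_{t,1,l})$. Lemma 3 and (2) give
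$$\mathbb E\,\frac1{JT}\sum_{t,j}e_{t,j}\le\frac2sJ^s\,\mathbb E\operatorname{tr}\beta^{1-s}\sigma^s\le\frac2sJ^s\max_{t,l}\big|\mathbb E\operatorname{tr}A_{t,l}\,\beta^{-s}\sigma^s\big|.\tag{10}$$
Fix $A=A_{t,l}$. We bound the two factors that (F2) gives for the last expectation.

First, $\beta\ge A/(TL_t)$. Add $\eta I$ to both sides, apply (F1) to $x^{-2s}$, take the trace against $A$, and let $\eta\downarrow0$. With (8), this gives
$$\mathbb E\operatorname{tr}A\beta^{-2s}\le(TL_t)^{2s}\,\mathbb E\operatorname{tr}A^{1-2s}\le(TL_t)^{2s}e^{n(2s\,\mathbb ES(W_t(X_t))+8ds^2)}.$$
Second, $\sigma$ is a fixed state and $\mathbb EA=W_t(\mathbb EX_t)^{\otimes n}$. By (F3), and by (8) with $u=2s/(1-2s)$,
$$\mathbb E\operatorname{tr}A\sigma^{2s}\le\big(\operatorname{tr}(\mathbb EA)^{1+u}\big)^{1-2s}\le e^{n(-2sS(W_t(\mathbb EX_t))+16ds^2)}.$$
Since $JL_t\le8e^{n(R+r_t)}$ and $12ds=\delta/2$, we conclude from (10), (F2) and (7) that
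$$\mathbb E\,\frac1{JT}\sum_{t,j}e_{t,j}\le\frac2s(8T)^s\max_t e^{ns(R+r_t-\chi(X_t;W_t)+12ds)}\le\frac{4T}s\,e^{-ns\delta/2}.\tag{11}$$

*4) Choosing the code*

Give message $j$ the nonnegative cost
$$c_j=\sum_t\big(e_{t,j}+D(\zeta_{t,j}\|\tau_t)\big).$$
By (9) and (11), some realization of the words has $\frac1J\sum_jc_j\le\varepsilon_n/2$. At least $J/2$ messages then have $c_j\le\varepsilon_n$. Keep $J/2$ of them, and add the unused POVM elements to any retained one. The maximal error is at most $\varepsilon_n$. By (1) with $\tau=\tau_t$, so is the leakage. $\blacksquare$

*Proof of Theorem 1.*

*1) Lower bounds*

Fix $k$. We apply Proposition 1 to the channels $(W_t^{\otimes k},V_t^{\otimes k})$ with input sets $(\mathcal I_{kn})_n$. Rate zero is always achievable, so we may assume that $G_k$, respectively $F_k$, is positive.

With CSI, take $R\ge0$ and $0<\delta\le1$ with $R+2\delta<G_k$. For each $t$, choose $X_t$ with
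$$\chi(X_t;W_t^{\otimes k})-\chi(X_t;V_t^{\otimes k})\ge R+2\delta,$$
and put $r_t=\chi(X_t;V_t^{\otimes k})+\delta$.

Without CSI, take $R+2\delta<F_k$ instead. Choose one $X$ for which the expression defining $F_k$ is at least $R+2\delta$. For all $t$, put $X_t=X$ and $r_t=\sup_{t'}\chi(X;V_{t'}^{\otimes k})+\delta$.

In both cases (7) holds. For block lengths not divisible by $k$, append a fixed input state, which the receiver ignores and which leaves the leakage unchanged. Thus $R/k$ is achievable with maximal error, and
$$C_{CSI}\ge\sup_k G_k/k,\qquad C_S\ge\sup_kF_k/k.$$

*2) Upper bounds*

Consider an $(n,J)$ code with average error and leakage at most $\varepsilon<1$. By the bounds of Fano and Holevo, all $t,t'\in\theta$ satisfy
$$(1-\varepsilon)\log J-\log2-\varepsilon\le\chi(w_t(\mathbf j);W_t^{\otimes n})-\chi(w_{t'}(\mathbf j);V_{t'}^{\otimes n}).$$
Taking $t'=t$ shows that the left side is at most $G_n$. Without CSI, the random input is the same for all $t$ and $t'$, so the left side is at most $F_n$. Hence
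$$C_{CSI}\le\liminf_n G_n/n,\qquad C_S\le\liminf_nF_n/n.$$
Together with the lower bounds, this proves all the assertions. $\blacksquare$

**Remark 1.** For finite $\theta$ and compact $\mathcal I_n$, as in [6], the suprema over $X$ are maxima. Indeed, the expressions being maximized are continuous functions of the mean of $\big(X,S(W_t^{\otimes n}(X)),S(V_t^{\otimes n}(X))\big)_{t\in\theta}$. This mean ranges over the convex hull of a compact set in finite dimension.

The bound in Proposition 1 depends on the channels only through $T$, $d$ and the slack $\delta$. A finite approximation, as in [6, Corollary 1], therefore removes the restriction on $\theta$.

**Corollary 1.** *Theorem 1 holds for every nonempty set $\theta$ of channel pairs on the same finite-dimensional spaces.*

*Proof.* Neither the upper bounds nor the choice of $X_t$ and $r_t$ used finiteness. Fix $k$, and write $W_t,V_t$ for the $k$-fold channels. Give $\theta$ the distance
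$$\|W_t-W_{t'}\|_\diamond+\|V_t-V_{t'}\|_\diamond,$$
where $\|\cdot\|_\diamond$ is the completely bounded trace norm. Let $\theta_n\subset\theta$ be maximal among the sets with mutual distances greater than $n^{-3}$. The channel pairs lie in a ball of radius $2$ in a real normed space of some fixed dimension $m$. Comparing volumes gives $|\theta_n|\le(1+4n^3)^m$. Hence Proposition 1, applied to $\theta_n$, yields codes with $\varepsilon_n\to0$.

In state $t$, use the encoder of some $t'\in\theta_n$ within distance $n^{-3}$. Without CSI, all these encoders coincide. Replacing one tensor factor at a time shows that each output state differs from the one for $t'$ by at most $n^{-2}$ in trace norm. So the error grows by at most $n^{-2}$.

Fannes' inequality [21] states that $|S(\rho)-S(\rho')|\le\eta\log(q/\eta)$ for states in dimension $q$ with $\|\rho-\rho'\|_1\le\eta\le1/e$. So for $n\ge2$ the leakage grows by at most $2n^{-2}\log(n^2d^n)$, which tends to zero. $\blacksquare$

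## V. Compound Channels with Quantum Wiretapper

In this section the input is a letter of a finite alphabet $\mathcal A$, and encoders may be stochastic. The legal channels are classical with a finite output alphabet, and the wiretap channels are classical-quantum. We denote their outputs for $n$ uses by $B_t^n$ and $Z_t^n$. The notation $U\to\mathcal A^n$ stands for a finite random variable $U$ together with a stochastic map to input words, and $\chi(U;Z_t^n)$ is the Holevo quantity of the wiretapper's states given $U$.

**Corollary 2.** *For these channels and finite $\theta$,*
$$C_{CSI}=\min_{t\in\theta}\lim_{n\to\infty}\frac1n\max_{U\to\mathcal A^n}\big(I(U;B_t^n)-\chi(U;Z_t^n)\big),\tag{12}$$
$$C_S\ge\max_{U\to\mathcal A}\Big(\min_{t\in\theta}I(U;B_t)-\max_{t\in\theta}\chi(U;Z_t)\Big).\tag{13}$$

*Proof.* Represent letters by orthogonal pure states, let the channels begin by measuring in that basis, and let $\mathcal I_n$ be the diagonal states. A random input is then the same as a choice of $U\to\mathcal A^n$, and the receiver's Holevo quantity is $I(U;B_t^n)$. Inequality (13) reads $C_S\ge F_1$. For each $t$, the limit in (12) exists by Theorem 1 for the set $\{t\}$. A finite minimum commutes with these limits, so (6) gives (12). $\blacksquare$

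**Remark 2.** Corollary 2 corresponds to [6, Theorem 1]. The CSI formula there is described as multi-letter, although the block length is displayed only in the wiretapper's term. In (12), both terms refer to the same block. The single-letter expression obtained by setting $n=1$ is a lower bound, since $C_{CSI}\ge G_1$. It is not in general the capacity, even for $|\theta|=1$, by the example of Tikku, Berta and Renes [24, Theorem 3].

## VI. Further Notes

*Comparison with earlier proofs.* The shortest route to Theorem 1 that we know how to assemble from the literature has three separate analytic parts.

1. A one-shot random coding bound for the receiver [9, 1].
2. An exponential estimate of that bound for a mixture of channels. This can be obtained from the subadditivity and comparison inequalities for Rényi divergences in [20], or from universal symmetric states [15, 25].
3. A covering theorem for the wiretapper. Hayashi [16] uses pinching and a count of eigenvalues. The proof in [10] uses an operator layer cake theorem, an operator change of variables and the Araki–Lieb–Thirring inequality. The bound in [26] is in trace distance, and needs a testing exponent and a continuity estimate to give the leakage criterion used here.

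In the present proof, the single chain (5) supplies the random coding estimates of both the first and the third part, and it bounds the leakage directly. The second part is reduced to (F1)–(F3). That step allows the input ensemble and the amount of randomization to depend on $t$, so no preliminary transmission or estimation of the state is needed. All the asymptotic analysis is contained in (8). In exchange, our exponents are not optimal, and Lemma 2 assumes independent codewords, whereas pairwise independence suffices in [9, 10].

*Sources of the ingredients.* Encoding a message by a mixture of random words goes back to [27, 8, 12], and decoding for the average over channel states to [5, 3, 20]. The expurgation and the converse are standard.

The weights $a\operatorname{tr}P_aQ_b$ are those of Nussbaum and Szkoła [22], and the use of left and right multiplication follows Petz [23]. We claim no priority for the inequality in Lemma 1. It also follows by integrating the Golden–Thompson inequality $\operatorname{tr}e^{-\lambda(A+B)}\le\operatorname{tr}e^{-\lambda A}e^{-\lambda B}$ (see [13]), since up to affine terms $f$ is a positive mixture of the functions $e^{-\lambda x}$.

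Replacing the other codewords by their mean inside a logarithm, and the bound $\log(1+z)\le z^s/s$, are taken from [16]. Inequality (3) by itself is known in sharper forms [10, 14]. The inequality of Lemma 3 also follows from the operational meaning of conditional min-entropy [17] and its comparison with conditional entropy. Using Hölder's inequality to remove an arbitrary reference state follows [15].

The contribution of this paper is the common derivation of (2) and (3) from the symmetry argument of Lemma 1, and the resulting proof of Theorem 1.
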